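# An Exact Large-Signal Stability Criterion for Constant On-Time Current-Mode Buck Regulators with an Analog PI Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-signal guarantees for constant on-time current-mode converters cover the current loop alone and rest on small-ripple models. We treat the complete regulator on the exact switched equations: an ideal synchronous buck converter with bounded off-time, current-sensor interference, and an analog PI voltage loop without anti-windup. Under explicit bounds on the timing, the proportional gain, the load and the slope of the interference, the steady state is globally asymptotically stable if
$$k_iL+k_p\sqrt{L/C}\,\tan\big(T_{\rm on}/(2\sqrt{LC})\big)\le 1 .$$
Under an explicit bound on $T_{\rm on}$, this inequality is also necessary for global stability over that class of operating conditions. Any violation produces a subharmonic orbit or unbounded trajectories for a current-sink load with a suitable set point and off-time limits. Small-signal analysis does not detect this boundary.

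## I. Introduction

Constant on-time current-mode converters suit fast loads because the valley current reaches its command within one cycle [4]. In a regulator, that command comes from a voltage loop whose gains are usually chosen from a small-signal model. A large transient, however, changes the current ramps and drives the off-time to its limits. The designer needs to know which gains bring the circuit back from every such transient.

The closest work is that of Cui and Avestruz [1]. They showed that the coupling between the current ramp and the output voltage must be included, and they bounded it by a small-gain argument in the switching-synchronized sampled-state space (*5S*). Their criterion and the related ones in [2], [3] are sufficient conditions for the current loop, obtained with linear ramps. The voltage controller is not included.

Other results address neighboring questions. Bifurcation and operating boundaries for constant on-time control are local [5]–[7]. Global tests for exact switched models exist for fixed-frequency modulation, as sufficient matrix inequalities [8], [9]. Nonlinear stability results for PI and PID control are available on averaged models and their discretizations [10], [11]. We know of no earlier necessary and sufficient global criterion for an exact current-mode regulator.

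This paper proves that, over the operating conditions defined in Section II-A and under the on-time bound of Corollary 1, the criterion is
$$k_iL+k_p\sqrt{\frac LC}\,\tan\frac{T_{\rm on}}{2\sqrt{LC}}\le 1. \tag{1}$$
Let $\omega_c=k_p/C$ be the nominal crossover, $\omega_z=k_i/k_p$ the PI zero, and $\omega_0=1/\sqrt{LC}$. Then (1) is approximately
$$\frac{\omega_c\omega_z}{\omega_0^2}+\frac{\omega_cT_{\rm on}}2\le1 .$$
The second term alone gives the known period-doubling limit [5, Eq. (45)], [6]. The first term is a large-signal effect.

Our Lyapunov function combines an incremental energy, in the spirit of [12], with a Lur'e–Popov term [13]. The use of a two-sided off-time bound follows [1]. The proof also needs an exact cycle identity and an integrator energy with a change of stiffness. The latter exploits the fact that the comparator fires at the *first* crossing.

Section II builds the model, Section III proves sufficiency, and Section IV proves necessity. Section V applies the results to the converter of [1], and Section VI concludes.

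## II. Exact *5S* Modeling of the Constant On-Time Buck Regulator

### A. Regulator and Definitions

The load is a resistor $R\in(0,\infty]$ in parallel with a constant current sink $I_0$. With $k_p,k_i>0$, the regulator obeys
$$L\dot i=V_{\rm in}u-v,\qquad C\dot v=i-v/R-I_0,\qquad \dot z=k_i(V_{\rm ref}-v).$$
Cycle $n$ starts at $t_n$ and has length $T_n$. The switch signal $u$ equals 1 for the first $T_{\rm on}$ seconds of the cycle and 0 afterwards. The comparator input is
$$\sigma=i+w(t-t_n)-k_p(V_{\rm ref}-v)-z,$$
where $w$ is the interference. The length $T_n$ is the first time in $[T_m,T_M]$ after $t_n$ at which $\sigma\le0$. If there is no such time, $T_n=T_M$.

Sampling $(i,v,z)$ at the instants $t_n$ defines a map of $\mathbb R^3$, which need not be continuous. We call the regulator *globally asymptotically stable* (GAS) if this map has a Lyapunov-stable fixed point that attracts every initial state. A fixed point has mean output $V_{\rm ref}$ and period $T_*=T_{\rm on}V_{\rm in}/V_{\rm ref}$.

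A *design* is a choice of $L,C,T_{\rm on},k_p,k_i$. An *operating condition* is a choice of $V_{\rm in}>V_{\rm ref}>0$ and of $R,I_0,T_m,T_M,w$. It is *admissible* if the following hold.

- **(A1)** $T_{\rm on}\le T_m<T_*\le T_M/2$.
- **(A2)** $T_M\le\min\{\sqrt{LC}/2,\ RC,\ k_pL/6\}$ and $T_*\le C/k_p$.
- **(A3)** $w$ has Lipschitz constant $\lambda V_{\rm ref}/L$, where
$$\lambda\Big(1+\sqrt{T_M/T_m}\Big)\le\Big(1-\frac{k_pT_{\rm on}}{2C}\Big)(0.9-2\mu-\eta),$$
$$\mu=\frac{T_M}{k_pL},\qquad \eta=\frac13\Big(\frac1{1+k_pR}+\frac{T_*}{RC}\Big).$$

By (A1) and (A2), $\mu\le1/6$ and $\eta\le1/2$. Hence (A3) always allows some $\lambda>0$. It also forces $\lambda\le1/2$.

### B. Comparator Modeling

From now on, time is measured in units of $\sqrt{LC}$. Put
$$\tau=\frac{T_{\rm on}}{\sqrt{LC}},\quad p=k_p\sqrt{\frac LC},\quad k=k_iL,\quad \kappa=1-k,\quad \gamma=\frac1R\sqrt{\frac LC}.$$
Condition (A2) becomes $T_M\le\frac12$, $\gamma T_M\le1$, $p\ge6T_M$ and $pT_*\le1$.

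Subtract $I_0$ from $i$ and $z$. Measure voltages in units of $V_{\rm in}\tau$ and currents in units of $V_{\rm in}\tau\sqrt{C/L}$. Then
$$\dot i=u/\tau-v,\qquad \dot v=i-\gamma v,\qquad \dot z=k(1/T_*-v).$$
Define $\psi=w-w(T_*)$ and
$$x=\kappa i+pv,\qquad y=p(i-\gamma v)-\kappa v,\qquad \theta=z-ki+\text{const}.$$
The constant is chosen so that $\sigma=s+\psi$, where $s=x-\theta$. This change of variables is invertible when $\kappa\ge0$ or $\gamma=0$, which are the only cases we use. With $\xi=(x,y)$,
$$\dot\xi=A\xi+\frac u\tau\binom\kappa p,\qquad \dot\theta=\frac k{T_*}-\frac{ku}\tau,\qquad A=\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix}.$$
Thus, for $\tau\le t\le T_n$,
$$\xi(t_n+t)=e^{At}(\xi_n+c),\qquad \theta(t_n+t)=\theta_n+k\,\frac{t-T_*}{T_*}, \tag{2}$$
where
$$c=\binom ab=\frac1\tau\int_0^\tau e^{-At}\binom\kappa p\,dt .$$

Let $\sigma_{n+1}=s_{n+1}+\psi(T_n)$, with the convention $T_{-1}=T_*$. The switching rule gives
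$$\begin{gathered}\sigma_{n+1}<0\Rightarrow T_n=T_m,\qquad \sigma_{n+1}>0\Rightarrow T_n=T_M,\\ T_n>T_m\Rightarrow\sigma\ge0\text{ on }[t_n+T_m,\,t_n+T_n].\end{gathered} \tag{3}$$

### C. Power Stage Modeling

By the Cayley–Hamilton theorem, we can write
$$M(T):=\tfrac12\coth\frac{AT}2=fA^{-1}-\gamma gI=\begin{pmatrix}-\gamma(f+g)&-f\\ f&-\gamma g\end{pmatrix}.$$
The identities $M'=A(\frac14I-M^2)$ and $A=-\gamma I-A^{-1}$ give
$$f'=-f^2-q,\qquad g'=q-2fg,\qquad q:=\tfrac14-\gamma^2g^2, \tag{4}$$
with $f\sim1/T$ and $g\sim T/12$ as $T\to0$. When $\gamma=0$, we have $f=\frac12\cot(T/2)$, and we define $g$ by (4).

Within one cycle, write $T=T_n$ and $\varepsilon=(T-T_*)/T_*$. For any sequence, write $\Delta x=x_{n+1}-x_n$ and $\bar x=(x_n+x_{n+1})/2$. A star denotes evaluation at $T_*$, and $\tilde f=f-f_*$, $\tilde g=g-g_*$. By (2),
$$\bar\xi+c/2=M(T)(\Delta\xi-c),\qquad \Delta\theta=k\varepsilon. \tag{5}$$

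Define the candidate equilibrium by $\xi_*+c/2=-M(T_*)c$ and $\theta_*=x_*$. Let $\beta=b+\gamma a$. Subtraction gives the exact cycle identity
$$\bar\xi-\xi_*=M(T)\Delta\xi+\binom{e_1}{e_2},\qquad e_1=\beta\tilde f+\gamma a\tilde g,\quad e_2=-a\tilde f+\gamma b\tilde g. \tag{6}$$
Finally, define $\chi(T)$ by $\tilde f=-\chi\varepsilon f$, extended continuously to $T_*$.

**Lemma 1.** Assume (A1) and (A2), and let $0<T\le T_M$.

(a) $0.979\le Tf\le1$, $\ 0.08T\le g\le0.085T$, $\ f+g\le1.01/T$, and $0<g'\le0.094$.

(b) $f$ is decreasing, $|\varepsilon|\le T|\tilde f|\le1.03|\varepsilon|$, and $|\tilde g|\le0.012|\tilde f|$.

(c) $\chi$ is increasing, $1\le\chi\le1+0.1T(T+T_*)\le1.04$, and $|\chi-\chi_*|\le0.2T_MT_*|\varepsilon|$.

(d) If $T\ge2T_*$, then $\chi_h:=f(T/2)/f(T)-1\ge\max\{\chi,\ 1+0.1125T^2\}$.

*Proof.* (a) Let $H=1/f$, so that $H'=1+qH^2$ and $H(0)=0$. As long as $q\ge0.24$, comparison gives $T+0.08T^3\le H\le2\tan(T/2)$. Hence
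$$0.979\le Tf\le1-0.078T^2 .$$
Then (4) gives $(T^2g)'\ge0.24T^2$ and $(T^{1.95}g)'\le0.25T^{1.95}$, so $0.08T\le g\le0.085T$. Since $\gamma T\le1$, this implies $q>0.242$, and the assumption $q\ge0.24$ persists up to $T_M$. The remaining bounds follow by substitution, as does $-0.016/T\le q'\le0$.

(b) We have
$$(T^2|f'|)'=2T(f^2+q)(1-Tf)+T^2q'\ge(0.149-0.016)T>0.$$
So $T^2|f'|$ increases from 1, and it is at most $(1-0.078T^2)^2+T^2/4\le1.03$. Integration bounds $\tilde f$. Also $|\tilde g|\le0.094T_*|\varepsilon|\le0.094T_*T|\tilde f|$, and $T_*T\le1/8$.

(c) The formula $H''=H(2qH'+q'H)$ gives $0.46T\le H''\le0.55T$. Now
$$\chi(T)=T_*f_*\int_0^1H'\big(rT+(1-r)T_*\big)\,dr,\qquad \chi(0)=1.$$
Therefore $0.075(2T+T_*)\le\chi'\le0.1(2T+T_*)$. Integrate, and use $T+2T_*\le2T_M$.

(d) The number $\chi_h$ is the value that $\chi(T)$ takes when $T_*=T/2$. The lower bound on $\chi'$ therefore gives $\chi_h\ge1+0.1125T^2$. Moreover,
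$$Tf\chi=\frac{f_*-f}{1/T_*-1/T}$$
is the mean of the increasing function $t^2|f'(t)|$ over $[T_*,T]$ with weight $t^{-2}$. This mean increases with $T_*$, so $\chi\le\chi_h$. ∎

Let $\alpha$ be the value of $a$ at $\gamma=0$:
$$\alpha=\frac{\kappa\sin\tau-p(1-\cos\tau)}\tau .$$
Criterion (1) says exactly that $\alpha\ge0$. Put $J=k+\alpha$.

**Lemma 2.** Assume (1), (A1) and (A2). Then
$$0\le\alpha\le\kappa,\qquad |a|\le\kappa,\qquad 0\le\alpha-a\le0.21\gamma p\tau^2,\qquad 0<b\le1.5p,$$
$$\beta\ge0.979p+\gamma\kappa,\qquad 1\ge J\ge0.979(1-p\tau/2)\ge0.489 .$$

*Proof.* The assumptions give $0<\kappa<1$, $\ p\tau\le\min\{1,2\kappa\}$, $\ \gamma\tau\le\frac12$ and $\tau\le\min\{\frac14,\frac p{12}\}$. The numbers $a,b$ are the means over $[0,\tau]$ of the solution of
$$\dot{\mathsf a}=-\mathsf b,\qquad \dot{\mathsf b}=\mathsf a+\gamma\mathsf b,\qquad (\mathsf a,\mathsf b)(0)=(\kappa,p).$$
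While $\mathsf b>0$, we have $\mathsf a\le\kappa$, so $\mathsf b\le e^{\gamma t}(p+t)\le p(1+t/\tau)$ by convexity. Then $\mathsf a\ge-2pt$ and $\mathsf b\ge p(1-t^2)>0$. These bounds therefore hold on all of $[0,\tau]$.

The bound on $\beta$ follows from $(\mathsf b+\gamma\mathsf a)'=\mathsf a$. Since $\ddot{\mathsf a}+\mathsf a=-\gamma\mathsf b$,
$$\alpha-a=\frac\gamma\tau\int_0^\tau\!\!\int_0^t\sin(t-r)\,\mathsf b(r)\,dr\,dt\in\big[0,\tfrac5{24}\gamma p\tau^2\big].$$
This is at most $\kappa$, so $|a|\le\kappa$. Finally, $1\ge J\ge1-\tau^2/6-p\tau/2$. ∎

## III. Stability Analysis of the Constant On-Time Buck Regulator

Throughout this section, (1) holds and the operating condition is admissible. For cycle $n$, define
$$D=-\beta\tilde f\varepsilon,\qquad W=|\psi(T_n)|+|\psi(T_{n-1})|,\qquad N=(-\sigma_n\operatorname{sgn}\varepsilon)^+,\qquad m=\bar x-x_* .$$
By Lemma 1(b), $D\ge\beta\varepsilon^2/T$. This quantity will measure the dissipation per cycle.

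### A. Modulator Block

The Popov term is
$$F(\sigma)=\beta\max_{T_m\le t\le T_M}\{-\tilde f(t)\sigma\}.$$
Because $T_m<T_*<T_M$, it is bounded below by a positive multiple of $|\sigma|$.

**Lemma 3.** $\ \beta\tilde f\,\Delta s+F(\sigma_{n+1})-F(\sigma_n)\le\beta|\tilde f|(W-N)$.

*Proof.* By (3), $F(\sigma_{n+1})+\beta\tilde f\sigma_{n+1}=0$. The definition of $F$ gives $F(\sigma_n)+\beta\tilde f\sigma_n\ge0$. When $N>0$, this sum is at least $\beta|\tilde f|N$, since then $\tilde f\sigma_n=|\tilde f|N$. Finally, $|\Delta s-\Delta\sigma|\le W$. ∎

### B. Integrator Block

The energy balance will contain the term $-\alpha\varepsilon\chi m$. A quadratic energy in $\theta$ would absorb it if $\chi$ were constant. Since $\chi$ varies, a remainder is left that is unbounded as $m\to-\infty$. We therefore lower the stiffness of the integrator energy in that region. Define
$$B(T)=\frac{1.01\beta+4.5/T}{T_*},\qquad \rho_T(\vartheta)=\chi_*\vartheta+(\chi_*-1)\big(-\vartheta-B(T)\big)^+ .$$
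Each $\rho_T$ is convex and vanishes at zero, and its two slopes are $1$ and $\chi_*$. Let $\rho=\rho_{T_*}$, and let $\hat\rho$ be the mean of $\rho$ between $\theta_n-\theta_*$ and $\theta_{n+1}-\theta_*$.

**Lemma 4.** If $\varepsilon\ne0$, then
$$(\hat\rho-\chi m)\operatorname{sgn}\varepsilon\le|\chi-\chi_*|B(T)+1.04(N+W)+0.14\gamma T|\Delta x| .$$

*Proof.* The interval that defines $\hat\rho$ has length $k|\varepsilon|$ and midpoint $\vartheta=m-\bar s$.

(i) *Short cycles, $\varepsilon<0$.* Jensen's inequality gives $\hat\rho\ge\rho(\vartheta)$. Since $1\le\chi\le\chi_*$, the function $\chi\vartheta-\rho(\vartheta)$ is largest at $\vartheta=-B(T_*)$. By (3), $\bar s\le(N+W)/2$. Hence
$$\chi m-\hat\rho\le(\chi_*-\chi)B(T_*)+0.52(N+W).$$
This suffices because $B(T_*)\le B(T)$.

(ii) *Long cycles, $\varepsilon>0$.* Put $Z=(\sigma_n^++\sigma_{n+1}+W)/2$. Then $Z\ge0$ and $0\le Z-\bar s\le N+W$. In (iii) and (iv) we prove
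$$(\chi-1)\big(-m-B(T)\big)^+\le Z+0.14\gamma T|\Delta x|. \tag{7}$$
Since $B(T_*)-B(T)=4.5\varepsilon/(TT_*)\ge k\varepsilon/2$, we have $\hat\rho\le\rho_T(m-\bar s)$. The slope bounds on $\rho_T$ then give
$$\hat\rho\le\rho_T(m)-Z+\chi_*(Z-\bar s).$$
Also, since $\chi\ge\chi_*$,
$$\rho_T(m)-\chi m\le(\chi-\chi_*)B(T)+(\chi-1)\big(-m-B(T)\big)^+ .$$
Adding these two inequalities and using (7) proves the lemma.

To prove (7), let $X=\bar x+a/2$ and $d=\Delta x-a$. We have $x_*+a/2=\beta f_*+\gamma ag_*\le1.01\beta/T_*$, so
$$-m-B(T)\le-X-\frac{4.5}{TT_*}. \tag{8}$$

(iii) *The case $T_*<T<T_M$.* Here $\sigma$ reaches zero from above at the end of the cycle. Hence $\sigma_{n+1}=0$ and $y_{n+1}\le(k+\lambda)/T_*$. The two rows of (5) give
$$X=-\gamma(f+g)d-f(\Delta y-b),\qquad y_{n+1}=fd+(\tfrac12-\gamma g)(\Delta y-b).$$
Thus $X=c_1d-c_2y_{n+1}$, where Lemma 1(a) gives
$$c_2=\frac f{\frac12-\gamma g}\in\Big[2f,\frac{2.41}T\Big],\qquad c_1=c_2f-\gamma(f+g)\in\Big[0,\frac{2.41}{T^2}\Big].$$
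Moreover, $-d=a-k\varepsilon-\Delta s\le\alpha+2Z$. It follows that
$$-X\le\frac{4.82Z}{T^2}+\frac{2.41(J+\lambda)}{TT_*}.$$
Now (8), $J+\lambda\le\frac32$ and $\chi-1\le0.2T^2$ give (7).

(iv) *The case $T=T_M$.* Since $T/2>T_m$, (3) gives $\sigma\ge0$ at the middle of the cycle. The identity $\coth(r/2)-\coth r=1/\sinh r$ shows that
$$\xi(t_n+T/2)=[M(T/2)-M(T)](\Delta\xi-c).$$
By (5), its first component is $\chi_hX+\gamma c_3d$, where
$$c_3=g\,f(T/2)/f-g(T/2)\in[0,0.14T].$$
Also $\theta(t_n+T/2)=\bar\theta-k/2$. Therefore
$$\begin{aligned}0&\le(\chi_h-1)X+\bar s+\frac{a+k}2+\gamma c_3(\Delta x-a)+\frac{\lambda T}{2T_*}\\ &\le(\chi_h-1)X+Z+0.14\gamma T|\Delta x|+\frac T{2T_*}.\end{aligned}$$
The last step uses $a(\frac12-\gamma c_3)+\frac k2\le\frac J2\le\frac T{4T_*}$ and $\lambda\le\frac12$. By Lemma 1(d), $T/(2T_*)\le4.5(\chi_h-1)/(TT_*)$ and $\chi\le\chi_h$. Together with (8), this gives (7). ∎

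### C. Overall System

**Theorem 1.** If the design satisfies (1), the regulator is GAS for every admissible operating condition.

*Proof.* (i) *Energy balance.* Let
$$\mathcal V_n=\tfrac12|\xi_n-\xi_*|^2+\frac\alpha k\int_0^{\theta_n-\theta_*}\rho(\vartheta)\,d\vartheta+F(\sigma_n).$$
All three terms are nonnegative. The second changes by $\alpha\varepsilon\hat\rho$ in one cycle. By (6), the first changes by
$$(\bar\xi-\xi_*)\cdot\Delta\xi=e_1\Delta x+e_2\Delta y-\gamma(f+g)(\Delta x)^2-\gamma g(\Delta y)^2 .$$
Define
$$r_1=a\tilde g+\alpha\tilde f(1+g/f),\qquad r_2=(\alpha-a)\tilde f+\gamma b\tilde g,$$
so that $e_2=\alpha\chi\varepsilon f+r_2$. Substitute $\Delta x=\Delta s+k\varepsilon$ in the term $\beta\tilde f\Delta x$. Also use the first row of (6), which reads $f\Delta y=e_1-m-\gamma(f+g)\Delta x$. The result is
$$\begin{aligned}\Delta\mathcal V={}&[-kD+\alpha\chi\varepsilon e_1]+[\beta\tilde f\Delta s+\Delta F]+[\alpha\varepsilon(\hat\rho-\chi m)]\\&+[\gamma r_1\Delta x-\gamma(f+g)(\Delta x)^2]+[r_2\Delta y-\gamma g(\Delta y)^2].\end{aligned} \tag{9}$$

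(ii) *Estimates.* Since $|\gamma a\tilde g|\le0.012\beta|\tilde f|$, the first bracket is at most $-(k+0.988\alpha)D$. Lemma 3 bounds the second.

For the third bracket, Lemmas 1 and 2 give
$$|\varepsilon||\chi-\chi_*|B(T)\le0.2T_M(1.01T+4.5/\beta)D\le(0.051+0.92\mu)D .$$
By Lemma 4 and $|\varepsilon|\le T|\tilde f|$, the third bracket is therefore at most
$$(0.051+0.92\mu)\alpha D+1.07\mu\beta|\tilde f|(N+W)+0.035\gamma\alpha|\tilde f||\Delta x|. \tag{10}$$
Its $N$ term is absorbed by Lemma 3, since $1.07\mu<1$.

The remaining terms vanish if $\gamma=0$, so let $\gamma>0$. The fourth bracket and the last term of (10) together are at most $\gamma h|\tilde f||\Delta x|-\gamma f(\Delta x)^2$, where
$$h=1.057\alpha+0.012\kappa\le\min\{1.07\kappa,\ 1.09J\}.$$
Completing the square bounds them by
$$\frac{\gamma h^2\tilde f^2}{4f}=\frac{\gamma h^2\chi}{4\beta}D\le\frac13\,\frac{\gamma}{p+\gamma}\,JD .$$

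The two summands of $r_2$ have opposite signs. Lemmas 1 and 2, with $\tau^2\le TT_*$, bound each by $0.22\gamma pT_*|\varepsilon|$. Since $pT_*\le1$, the fifth bracket is at most
$$\frac{r_2^2}{4\gamma g}\le0.155\gamma T_*D\le\tfrac13\gamma T_*JD .$$

Note that $\gamma/(p+\gamma)=1/(1+k_pR)$. Summing the estimates in (9), we obtain
$$\Delta\mathcal V\le-J(0.937-0.92\mu-\eta)D+(1+1.07\mu)\beta|\tilde f|W. \tag{11}$$

(iii) *Interference.* Let $\ell=\sqrt{1.03T_M/T_m}$ and $\lambda'=(1+1.07\mu)\lambda$. We have
$$W\le\lambda(|\varepsilon_n|+|\varepsilon_{n-1}|),\qquad \beta\tilde f^2\le1.03D_n/T_m,\qquad \beta\varepsilon_{n-1}^2\le T_MD_{n-1}.$$
So the last term of (11) is at most $\lambda'D_n+\frac12\lambda'\ell(D_n+D_{n-1})$. By (A3) and Lemma 2,
$$\lambda'(1+\ell)\le1.037J(1+1.07\mu)(0.9-2\mu-\eta)\le J(0.934-\mu-\eta).$$
Hence $\mathcal W_n=\mathcal V_n+\frac12\lambda'\ell D_{n-1}$ satisfies
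$$\mathcal W_{n+1}\le\mathcal W_n-0.003JD_n. \tag{12}$$

(iv) *Stability.* At the initial state $(\xi_*,\theta_*)$ we have $\mathcal W_0=0$. Then (12) forces $T_0=T_*$, so this state is a fixed point.

For any initial state, (12) bounds $|\xi_n-\xi_*|^2$, $|\sigma_n|$ and $\sum_n\varepsilon_n^2$ by constant multiples of $\mathcal W_0$. Moreover, $\theta_n=x_n-\sigma_n+\psi(T_{n-1})$. Since $\mathcal W_0$ is continuous in the initial state, the fixed point is Lyapunov stable.

(v) *Convergence.* Since $T_n\to T_*$, (3) gives $\sigma_n=0$ for all large $n$. Thus $s_n\to0$ and $\Delta x\to0$. Let $\zeta$ be a limit point of the bounded sequence $\xi_n-\xi_*$. By (2), the first component of $e^{At}\zeta$ takes equal values at $t=0,T_*,2T_*$. Its derivative then has two zeros less than $\pi$ apart.

No nonzero solution of $\ddot y+\gamma\dot y+y=0$ has two such zeros. The first component is therefore constant, and so $\zeta=0$. Hence $\xi_n\to\xi_*$ and $\theta_n\to\theta_*$. ∎

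## IV. Instability Beyond the Criterion

In this section, $R=\infty$, $w=0$, $\tau\le1/8$, and
$$(T_m,T_*,T_M)=(T,\ 3T/2,\ 3T) \tag{13}$$
for a parameter $T\ge\tau$. We call a cycle *short* if its length is $T$ and *long* if its length is $3T$.

Identify $\xi$ with $x+jy$. Then $e^{At}$ is multiplication by $e^{-jt}$, and
$$c=jPe^{j\varphi},\qquad P>0,\qquad \varphi=\arg(\kappa+jp)+\frac\tau2-\frac\pi2<\frac\pi2+\frac\tau2 .$$
Since $\alpha=-P\sin\varphi$, criterion (1) fails exactly when $\varphi>0$. Put $S(T)=\cot(T/2)-\cot(3T/2)$. We use the identity
$$e^{jt}+e^{j(t+r)}=\cot\frac r2\int_t^{t+r}e^{j\omega}\,d\omega. \tag{14}$$

**Theorem 2.** In this setting, the following hold.

(a) If $0<\varphi\le\tau$, then for some $T\in(\tau,4\tau/3]$ the regulator has a periodic orbit that is not a fixed point.

(b) If $\tau\le T\le1/8$ and $\varphi>T$, the regulator has unbounded trajectories.

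*Proof.* (a) Since $\tau\le1/8$, there is an integer $Q$ with $T_0=\pi/(3Q)\in(\tau,4\tau/3]$. Take $T$ slightly below $T_0$. Impose the periodic pattern of $3Q$ short cycles followed by $Q$ long ones. Its period is $\mathcal T=6QT$, and we let the short cycles cover $[-\mathcal T/4,\mathcal T/4]$.

The mean cycle length is $T_*$, so $\theta$ is periodic. Take $\theta_0=0$. During the off-times, the periodic solution of (2) is
$$\xi(t)=\frac c{1-e^{-j\mathcal T}}\sum_{t-\mathcal T\le t_n<t}e^{-j(t-t_n)} .$$
As $T\uparrow T_0$, (14) shows that the sum of $e^{jt_n}$ over one period tends to $S(T_0)>0$. Hence, uniformly over the off-times of one period,
$$(2\pi-\mathcal T)\,\sigma(t)+PS(T_0)\cos(t-\varphi)\to0 .$$

In the limit, the short cycles end at times in $[-\pi/2+T_0,\ \pi/2]$. The long cycles consult the comparator only at times in $[\pi/2+T_0,\ 3\pi/2]$. Since $0<\varphi<T_0$, the cosine is strictly positive on the first interval and strictly negative on the second. So for $T$ close to $T_0$, the switching rule generates exactly the imposed pattern.

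(b) Write $\xi=-\mathcal Ae^{-j\omega}$. In the representation (2), the phase $\omega$ advances at unit rate. Each addition of $c$ changes $\mathcal A$ by $P\sin(\omega+\varphi)+O(1/\mathcal A)$ and changes $\omega$ by $O(1/\mathcal A)$.

A *revolution* runs from the first turn-on with $\omega\ge-\pi$ to the first turn-on with $\omega\ge\pi$. It contains a bounded number of cycles, so $\mathcal A$ and $\theta$ change by $O(1)$ during it. Suppose that it starts with $\mathcal A$ large and $|\theta|\le\mathcal A/2$. Define $\Omega\in[\pi/3,2\pi/3]$ by $\cos\Omega=-\theta/\mathcal A$. The relations in steps (i)–(iii) hold up to errors $O(1/\mathcal A)$, uniformly over such starts.

(i) *Switching pattern.* We have $\sigma/\mathcal A=\cos\Omega-\cos\omega$, which changes sign transversally at $\pm\Omega$. The revolution therefore consists of long cycles, one entry cycle, short cycles, and long cycles again. The entry cycle either ends at $-\Omega$ or is a short cycle containing $-\Omega$. The last short cycle ends in $[\Omega-T,\Omega]$.

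(ii) *Amplitude.* Put $S=S(T)$, and let $\nu(\omega)=\cot(T_n/2)-\cot(3T/2)$ on cycle $n$. Then $0\le\nu\le S$. Also $\nu=S$ on $[-\Omega,\Omega-T]$, and $\nu=0$ outside $[-\Omega-3T,\Omega]$. At turn-on instants, define
$$\hat{\mathcal A}=\mathcal A+\tfrac P2\sin(\omega+\varphi)+\tfrac P2\cot\tfrac{3T}2\cos(\omega+\varphi).$$
By (14), one revolution increases $\hat{\mathcal A}$ by $\frac P2\mathcal I(\varphi)$, where
$$\mathcal I(\varphi):=\int\nu\sin(\omega+\varphi)\,d\omega=\cos(\varphi-T)\,\mathcal I(T)+\sin(\varphi-T)\,\mathcal I(T+\tfrac\pi2).$$
The properties of $\nu$ give
$$\mathcal I(T+\tfrac\pi2)\ge S[\sin\Omega+\sin(\Omega-T)-4T]\ge S.$$

We next show that $\mathcal I(T)\ge0$. An entry cycle of length $r\in[T,3T]$ that ends at $-\Omega$ contributes $-\Psi(r)$, where
$$\Psi(r)=\frac{\cos(\Omega-5T/2+r)-\cos(\Omega+T/2)}{\sin(3T/2)} .$$
This function decreases in $r$. So for either kind of entry cycle, the region $\omega\le-\Omega$ contributes at least
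$$-\Psi(T)=-S[\cos(\Omega-T)-\cos\Omega].$$
The interval $[-\Omega,\Omega-T]$ contributes exactly $\Psi(T)$, and the rest contributes a nonnegative amount. Hence $\mathcal I(T)\ge0$. Since $0<\varphi-T<\pi/2$,
$$\mathcal I(\varphi)\ge S\sin(\varphi-T)>0 .$$

(iii) *Integrator.* One revolution changes $\theta$ by $(k/T_*)\int(1-T_*/T_n)\,d\omega$. The integrand is $-\frac12$ on short cycles, $\frac12$ on long cycles, and between these values on the entry cycle. The revolution has length within $3T$ of $2\pi$. So the integral differs from $\pi-2\Omega$ by at most $4.5T<0.57$.

If $|\theta|\ge\mathcal A/3$, then $\pi-2\Omega$ has modulus above $2/3$ and sign opposite to $\theta$. In that case $|\theta|$ decreases.

(iv) *Iteration.* Start at $\omega=-\pi$ with $\theta=0$ and $\mathcal A$ sufficiently large. By (ii) and (iii), the condition $|\theta|\le0.4\hat{\mathcal A}$ passes from each revolution to the next, and it implies $|\theta|\le\mathcal A/2$. Every revolution then increases $\hat{\mathcal A}$ by at least a fixed positive amount. ∎

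**Corollary 1.** Let the design satisfy
$$T_{\rm on}\le\min\{\sqrt{LC}/8,\ k_pL/24,\ C/(2k_p)\}.$$
Then the regulator is GAS for every admissible operating condition if and only if (1) holds.

*Proof.* Sufficiency is Theorem 1. The bound on $T_{\rm on}$ makes (13), with $R=\infty$ and $w=0$, admissible for every $T\in[\tau,4\tau/3]$. If (1) fails, apply Theorem 2(a) when $\varphi\le\tau$. Otherwise apply Theorem 2(b) with $T=\tau$. ∎

## V. Design Example

We evaluate the formulas for the converter of [1], which has $V_{\rm in}=12$ V, $V_{\rm ref}=2.2$ V, $L=240$ nH, $C=100\ \mu$F and $T_{\rm on}=100$ ns. Choose $k_p=100$ A/V and the timing (13), so that $(T_m,T_*,T_M)\approx(364,545,1091)$ ns. The second term of (1) is then about $0.050$.

*Case 1: $k_i\le3.95\times10^6$ A/(V·s).* Criterion (1) holds. By Theorem 1, the regulator is GAS for every $R\ge0.05\ \Omega$, every $I_0$, and every interference waveform whose slope is at most 24% of the steady-state falling ramp.

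*Case 2: $k_i=10^7$ A/(V·s), $R=\infty$, $w=0$.* This gain places the PI zero one decade below $\omega_c$, which is a customary choice. Here $k=2.4$, $a\approx-1.45$ and $b\approx4.88$.

The steady state is locally stable. Indeed, $bf_*>|a|/2$, so $x>0$ along the steady-state solution (2), extended to $0\le t\le T_*$. Thus $\sigma$ is concave and runs from $a+k>0$ to $0$, so its first crossing is at $T_*$ and is transversal. Linearizing (6) on $\sigma=0$ and putting $\mathsf s=2(\mathsf z-1)/(\mathsf z+1)$ gives
$$f_*^2\Big(\frac k{T_*}+\frac a{\sin T_*}\Big)\mathsf s^2+b|f_*'|\,\mathsf s+\frac k{T_*}=0$$
for the multipliers $\mathsf z$. All three coefficients are positive, so $|\mathsf z|<1$.

However, $\varphi\approx0.289$ exceeds $T\approx0.074$. By Theorem 2(b), this locally stable regulator has unbounded trajectories.

## VI. Conclusion

For designs that meet the on-time bound of Corollary 1, inequality (1) decides whether the exact switched regulator is globally stable over all admissible operating conditions. It involves only the filter, the on-time and the two gains. In particular, it limits the integral gain to less than $1/L$, a restriction that small-signal design does not reveal.

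Necessity is established with a current-sink load, so a particular resistive load may tolerate larger gains. The constants in (A1)–(A3) have not been optimized. Parasitic resistances, diode conduction, anti-windup and sampled digital compensators are outside the model.
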